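# A Short Proof of the Sum Rule for Subdifferentials of Nonconvex Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

Thibault proved the inclusion $\partial(f+g)(\bar x)\subset\partial f(\bar x)+\partial g(\bar x)$ for mappings into an order complete vector lattice with a normal topology, under a semi-continuity assumption and a qualification condition on directional subderivatives. We derive his theorem from one lemma on tangent vectors and the algebraic Hahn–Banach theorem. The proof uses neither the convexity of his auxiliary cone $Q(f;\bar x)$ nor his tangential conditions $(T_1)$ and $(T_2)$.

## INTRODUCTION

Rockafellar [6, 7] developed a calculus for Clarke's generalized gradients [2] in which one summand is an extended real-valued, directionally lipschitzian function. That property forces the epigraph to have interior points, so it is unsuitable when the values lie in an ordered space whose positive cone has empty interior. Thibault [8] overcame this with a cone $Q(f;\bar x)$ contained in the tangent cone to the epigraph. His main result is the sum rule [8, Proposition 3.9]. He later carried the method over to multifunctions [9]. A related calculus for nonsmooth operators is presented by Kusraev and Kutateladze [4, 5], and extensions for real-valued functions on Banach spaces are given in [3].

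The proof in [8] does its convex analysis on $Q(f;\bar x)$. Besides a lemma on adding tangent vectors, it therefore needs three things. The cone $Q(f;\bar x)$ must be shown to be convex (Proposition 3.2 there). Zowe's sum rule for convex operators [10] must be applied to the associated sublinear mappings, after they have been modified at the origin. Finally, a density hypothesis must be used to return from $Q(f;\bar x)$ to the tangent cone (Lemma 3.7 there).

We use only *one element* of $Q(f;\bar x)$. Tangent moves in the epigraphs of $f$ and $g$ need not end above the same point, and that element serves to close the gap (Lemma 3.1). Its contribution is a fixed vector, which disappears on rescaling. From then on only Clarke cones occur, and one application of the Hahn–Banach theorem splits the subgradient. No theory of $Q(f;\bar x)$ is needed, not even the fact that it is a cone. The Hahn–Banach theorem is the only result that we quote without proof.

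Several ingredients are borrowed. Composing two tangent moves, and perturbing by an interior direction before passing to a limit, are devices of Rockafellar [6, 7]. Our Lemma 3.1 extends [8, Lemma 3.6] by inserting one more move in its proof. The splitting follows the usual proof of the sandwich theorem [5, 11]. What is offered here is the shorter route. Our detailed comparison is with [8]. The texts of [4, 5, 9] were not available for such a comparison, and we claim no priority for the weakened hypotheses.

Sections 1 and 2 contain the definitions. The sum rule is proved in Section 3, and Section 4 deduces the corresponding chain rule.

## 1. TANGENT CONES

Topological vector spaces are real and Hausdorff. They need not be locally convex.

Let $M$ be a subset of such a space and let $\bar z\in M$. A statement about $(z,t)$ is said to hold *eventually on $M$* if it holds for all $z\in M$ in some neighbourhood of $\bar z$ and all $t$ in some interval $]0,\varepsilon[$.

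**1.1. DEFINITION** (see [7]). A vector $h$ belongs to the *tangent cone* $T(M;\bar z)$ if, for each neighbourhood $U$ of $h$, the set $(z+tU)\cap M$ is nonempty eventually on $M$.

For such $h$ and $U$, and for any neighbourhood $\Omega$ of $\bar z$, we even have
$$(z+tU)\cap M\cap\Omega\neq\varnothing\qquad\text{eventually on }M. \tag{1}$$
Indeed, $(z,t,h')\mapsto z+th'$ is continuous at $(\bar z,0,h)$, so after shrinking $U$ we have $z+tU\subset\Omega$ eventually.

The next fact is classical. We include its proof for completeness.

**1.2. PROPOSITION** (Rockafellar [7]). *$T(M;\bar z)$ is a closed convex cone containing $0$.*

*Proof.* The set contains $0$, and rescaling $t$ shows that it is a cone. It is closed because an open neighbourhood of a point of its closure is a neighbourhood of one of its points.

Let $U_1,U_2$ be neighbourhoods of tangent vectors $h_1,h_2$. Choose a neighbourhood $\Omega$ of $\bar z$ and $\varepsilon>0$ such that $z'+tU_2$ meets $M$ for all $z'\in M\cap\Omega$ and $t\in\,]0,\varepsilon[$. By (1), $z+tU_1$ eventually contains such a point $z'$. Thus $z+t(U_1+U_2)$ eventually meets $M$, and $h_1+h_2$ is tangent. ∎

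## 2. SUBDIFFERENTIAL

The setting is that of [8]. Let $E$ and $F$ be topological vector spaces, where $F$ is an order complete vector lattice with closed positive cone $F_+$. The topology of $F$ is assumed to be *normal*: zero has a basis of neighbourhoods $W$ that are *full*, meaning that $W=(W+F_+)\cap(W-F_+)$.

Put $F^\bullet=F\cup\{+\infty\}$. The infimum of the empty set is $+\infty$, that of a set with no lower bound is $-\infty$, and $(+\infty)+(-\infty)=+\infty$. With these conventions $\inf(K+L)=\inf K+\inf L$ for all $K,L\subset F$.

Let $f:E\to F^\bullet$ and $\bar x\in\operatorname{dom}f=f^{-1}(F)$. Write
$$\operatorname{epi}f=\{(x,y)\in E\times F\mid f(x)\le y\},\qquad T(f;\bar x)=T\big(\operatorname{epi}f;(\bar x,f(\bar x))\big).$$

**2.1. DEFINITION** (Thibault [8]). A pair $(w,m)\in E\times F$ belongs to $Q(f;\bar x)$ if, for each neighbourhood $W$ of zero in $F$, there are neighbourhoods $N$ of $w$ and $\Omega$ of $(\bar x,f(\bar x))$ and a number $\varepsilon>0$ such that
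$$f(x+tw')\in y+t(m+W)-F_+ \tag{2}$$
whenever $(x,y)\in\Omega\cap\operatorname{epi}f$, $t\in\,]0,\varepsilon[$ and $w'\in N$.

Clearly $Q(f;\bar x)\subset T(f;\bar x)$. The additional strength of (2) is that the direction $w'$ may be prescribed.

**2.2. DEFINITIONS** (see [8]). The *subderivative*, *pseudo-subderivative* and *subdifferential* of $f$ at $\bar x$ are
$$f^\uparrow(\bar x;v)=\inf\{l\mid (v,l)\in T(f;\bar x)\},\qquad f^\square(\bar x;v)=\inf\{l\mid (v,l)\in Q(f;\bar x)\},$$
$$\partial f(\bar x)=\{A\in L(E,F)\mid Av\le f^\uparrow(\bar x;v)\text{ for all }v\in E\},$$
where $L(E,F)$ is the space of continuous linear mappings.

Thus $f^\uparrow\le f^\square$, and $A\in L(E,F)$ lies in $\partial f(\bar x)$ exactly when $Av\le l$ for all $(v,l)\in T(f;\bar x)$.

The mapping $f$ is *lower semi-continuous* at $\bar x$ if, for each neighbourhood $W$ of zero, $f(x)\in f(\bar x)+W+F_+$ for all $x\in\operatorname{dom}f$ near $\bar x$. This is the notion of semi-continuity defined in [8]. As usual in convex analysis, an extended-valued mapping is *continuous at a point* if it is $F$-valued near that point and continuous at it.

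We shall use Kantorovich's form of the Hahn–Banach theorem, which involves no topology (see [1, Chapter 1]).

**2.3. PROPOSITION.** *For every sublinear mapping $p$ from a real vector space into an order complete vector lattice there is a linear mapping $B$ with $B\le p$.*

## 3. FINITE SUM

Let $f,g:E\to F^\bullet$ and $\bar x\in\operatorname{dom}f\cap\operatorname{dom}g$. In this section we omit $\bar x$ from the notation for cones and subderivatives. The standing hypothesis of [8, Proposition 3.9] is:

$(S)$ *Either $f$ and $g$ are both lower semi-continuous at $\bar x$, or the restriction of one of them to $\operatorname{dom}f\cap\operatorname{dom}g$ is continuous at $\bar x$.*

**3.1. LEMMA.** *Assume $(S)$. If $(u,k)\in T(f)$, $(w,m)\in Q(f)$ and $(u+w,l)\in T(g)$, then*
$$(u+w,\;k+m+l)\in T(f+g).$$

*Proof.* By translation we may take $\bar x=0$ and $f(0)=g(0)=0$. We first split each $(x,y)\in\operatorname{epi}(f+g)$ as
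$$y=y_1+y_2,\qquad (x,y_1)\in\operatorname{epi}f,\qquad (x,y_2)\in\operatorname{epi}g,$$
in such a way that $y_1,y_2\to0$ as $(x,y)\to0$. If the restriction of $g$ is continuous at $0$, take $y_2=g(x)$. Otherwise take $y_1=f(x)$. Only the semi-continuous case needs checking. In that case, for a full neighbourhood $W$ of zero and $(x,y)$ near $0$, we have $f(x)\in W+F_+$ and $f(x)\le y-g(x)\in W-F_+$, so $f(x)\in W$.

Now let $V$ and $W$ be neighbourhoods of zero in $E$ and $F$. Take $N,\Omega,\varepsilon$ as in Definition 2.1, and shrink $V$ so that $w+V-V\subset N$. By the splitting and (1), eventually on $\operatorname{epi}(f+g)$ we have $t<\varepsilon$ and can choose
$$(u',k')\in(u,k)+V\times W\quad\text{with}\quad (x+tu',\,y_1+tk')\in\Omega\cap\operatorname{epi}f,$$
$$(v',l')\in(u+w,l)+V\times W\quad\text{with}\quad g(x+tv')\le y_2+tl'.$$
The gap $v'-u'$ lies in $N$. Applying (2) in this direction at the point $(x+tu',y_1+tk')$, we obtain $m'\in m+W$ with
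$$f(x+tv')\le y_1+tk'+tm'.$$
Adding the two inequalities gives $(x,y)+t(v',k'+m'+l')\in\operatorname{epi}(f+g)$, where
$$(v',k'+m'+l')\in(u+w,k+m+l)+V\times(W+W+W).$$
Since $V$ and $W$ are arbitrarily small, the lemma follows. ∎

**3.2. PROPOSITION.** *Assume $(S)$.*

(i) *For all $v\in E$ we have $(f+g)^\uparrow(v)\le f^\square(v)+g^\uparrow(v)$.*

(ii) *Suppose that some $w\in E$ satisfies $f^\square(w)\neq+\infty$ and $g^\uparrow(w)\neq+\infty$. Then $(f+g)^\uparrow\le f^\uparrow+g^\uparrow$. If moreover one of $f^\square$, $f^\uparrow$, $g^\uparrow$ is continuous at $w$, then*
$$\partial(f+g)(\bar x)\subset\partial f(\bar x)+\partial g(\bar x).$$

*Proof.* For (i), take $(u,k)=(0,0)$ in the lemma and pass to infima.

For (ii), fix $m,n$ with $(w,m)\in Q(f)$ and $(w,n)\in T(g)$. Let $(v,k)\in T(f)$, $(v,l)\in T(g)$ and $\lambda>0$. By Proposition 1.2 the lemma applies to $(\lambda v,\lambda k)$, $(w,m)$ and $(\lambda v+w,\lambda l+n)$. It gives
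$$\lambda(v,k+l)+(w,m+n)\in T(f+g).$$
Divide by $\lambda$ and let $\lambda\to\infty$. Since $T(f+g)$ is a closed cone,
$$(v,k)\in T(f),\quad (v,l)\in T(g)\quad\Longrightarrow\quad(v,k+l)\in T(f+g). \tag{3}$$
Passing to infima proves the inequality in (ii).

Let $s$ be one of $f^\square,f^\uparrow,g^\uparrow$ that is continuous at $w$, and let $A\in\partial(f+g)(\bar x)$. Consider the convex cone
$$C=\{(u-v,\;k+l-Av)\mid (u,k)\in T(f),\ (v,l)\in T(g)\}.$$
As $s$ is finite near $w$, one of $u,v$ can range over a neighbourhood of $w$ while the other equals $w$. The projection of $C$ on $E$ is therefore a cone containing a neighbourhood of zero, so it is all of $E$. By (3), $(0,a)\in C$ implies $a\ge0$. Hence $(h,a),(-h,b)\in C$ implies $a\ge-b$, and
$$p(h)=\inf\{a\mid(h,a)\in C\}$$
belongs to $F$ for every $h\in E$. Since $C$ is a convex cone, $p$ is sublinear, and Proposition 2.3 yields a linear mapping $B\le p$. Taking first $(v,l)=(0,0)$ and then $(u,k)=(0,0)$ in the definition of $C$, we find
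$$B\le f^\uparrow\le f^\square,\qquad A-B\le g^\uparrow.$$

It remains to check continuity. One of $B$ and $A-B$, say $R$, satisfies $R\le s$. The mapping $r(h)=s(w+h)-Rw$ is continuous at $0$, and $R\le r$. Given a full neighbourhood $W$ of zero, choose $\delta>0$ with $\pm\delta r(0)\in\operatorname{int}W$. For $h$ near $0$, both outer terms of
$$-\delta r(-h)\le R(\delta h)\le\delta r(h)$$
lie in $W$, and hence so does $R(\delta h)$. Thus $R$ is continuous, and so is $A-R$. Therefore $B\in\partial f(\bar x)$ and $A-B\in\partial g(\bar x)$. ∎

*Remark.* Part (i) is Proposition 3.9(i) of [8]. Proposition 3.9(ii) of [8] assumes $(S)$ and a point at which $f^\square$ and $g^\uparrow$ are finite and one of them is continuous, so it is contained in (ii). It also makes three assumptions that we have not used:

- condition $(T_1)$ for $f$ and $g$, that $f^\uparrow$ and $g^\uparrow$ never equal $-\infty$;
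- condition $(T_2)$ for $f$, that $Q(f)$ is dense in $T(f)$;
- lower semi-continuity of $f$ at $\bar x$, whichever alternative of $(S)$ holds.

## 4. COMPOSITION WITH A STRICTLY DIFFERENTIABLE MAPPING

The inclusion of [8, Proposition 4.4(ii)] follows from Proposition 3.2 by adding the indicator function of a graph. This device is due to Rockafellar [6], and is used for convex mappings in [8, Proposition 4.1].

**4.1. DEFINITION** (see [6, 8]). Let $G$ be a topological vector space. A mapping $h:G\to E$ is *strictly differentiable* at $\bar x$, with derivative $D\in L(G,E)$, if for each $v\in G$
$$t^{-1}[h(x+tv')-h(x)]\to Dv\qquad\text{as }x\to\bar x,\ t\downarrow0,\ v'\to v.$$

Such a mapping is continuous at $\bar x$. Indeed, given a balanced neighbourhood $U$ of zero in $E$, the case $v=0$ provides $t\in\,]0,1[$ and a neighbourhood $V$ of zero with $h(\bar x+tV)-h(\bar x)\subset tU\subset U$.

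**4.2. PROPOSITION.** *Let $h:G\to E$ be strictly differentiable at $\bar x$ with derivative $D$, and let $f:E\to F^\bullet$ be finite at $\bar z=h(\bar x)$. If $f^\square(\bar z;\cdot)$ is continuous at $Dw$ for some $w\in G$, then*
$$\partial(f\circ h)(\bar x)\subset\{B\circ D\mid B\in\partial f(\bar z)\}.$$

*Proof.* On $G\times E$ put $\varphi(x,z)=f(z)$, and let $\psi$ equal $0$ on the graph of $h$ and $+\infty$ elsewhere. We work at the point $(\bar x,\bar z)$. Condition $(S)$ holds because $\psi$ is constant on its domain. From $\operatorname{epi}\varphi=G\times\operatorname{epi}f$ we get
$$T(\varphi)=G\times T(f;\bar z),\qquad Q(\varphi)=G\times Q(f;\bar z).$$
Moving from $(x,h(x),y)$ to $(x+tv,h(x+tv),y)$ shows that $(v,Dv,0)\in T(\psi)$ for all $v\in G$. So Proposition 3.2(ii) applies to $\varphi$ and $\psi$ with the direction $(w,Dw)$.

The epigraph of $\varphi+\psi$ consists of the points $(x,h(x),y)$ with $(x,y)\in\operatorname{epi}(f\circ h)$. Since $h$ is continuous at $\bar x$, the relation $(v,u,l)\in T(\varphi+\psi)$ implies $(v,l)\in T(f\circ h;\bar x)$. Hence, for $A\in\partial(f\circ h)(\bar x)$, the mapping $(v,u)\mapsto Av$ is a subgradient of $\varphi+\psi$, and
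$$Av=B_1(v,u)+B_2(v,u)\qquad\text{with }B_1\in\partial\varphi(\bar x,\bar z),\ B_2\in\partial\psi(\bar x,\bar z).$$
The linear mappings $v\mapsto B_1(v,0)$ and $v\mapsto B_2(v,Dv)$ are everywhere $\le0$, so they vanish. Taking $u=Dv$ gives $A=B\circ D$, where $B=B_1(0,\cdot)\in\partial f(\bar z)$. ∎
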